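# The maximal strain in planar prestressed devices and the number of holes needed to approach it

Claude

*Autonomous unpublished manuscript*

**Abstract**

Germanium light sources require a large tensile strain in a small optical cavity, and this strain must come from the prestress of the surrounding materials. We determine how much strain can be produced in a clamped, planar, linearly elastic device in which only the cavity is prescribed and air is a true void. For every arrangement of the solids, the supremum over all ways of etching holes is given by a closed formula that requires two linear elasticity solves. A sufficient pointwise condition certifies that no other arrangement does better. For smooth arrangements that are non-degenerate at one boundary point, the best designs with at most $g$ holes miss the supremum by an amount of exact order $(\log g)/g$. No regularity of the holes is assumed in the lower bound. We then treat concentric discs, with a cavity occupying at most a quarter of the area and the Ge, SiN and SiO₂ data of Adam, Hintermüller and Surowiec. Here the global optimal value is explicit, and near-minimizers of the problem with a small perimeter weight $\alpha$ have at least $c\,\alpha^{-1}\log\alpha^{-1}$ holes.

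**Keywords** Topology optimization · Elasticity · Eigenstrain · Compliant mechanisms · Scaling laws · Germanium

## 1 Introduction

Under sufficient tension, Germanium (Ge) can serve as the active medium of a laser. The prestress left by fabrication is too weak for this purpose and has to be concentrated, for example by etching a microbridge (Süess et al. 2013) or by adding a silicon nitride (SiN) stressor. Adam et al. (2018) formulated the choice of the cross-section as a multi-material topology optimization problem with a perimeter-type penalty. They proved existence, derived optimality conditions, and computed a design that improves on an empirical one by about 15%. They also observed that the genus of their designs increases as the weight of the penalty decreases. Electronic and optical effects were added in Adam et al. (2019).

Local optimality conditions leave two basic questions open. How much strain can any design produce? How complicated must a design be to come close to that value?

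The difficulty is that the objective is not an energy. The problem is non-self-adjoint, like the design of a compliant mechanism, so the explicit relaxation available for compliance (Allaire 2002) does not apply. Upper bounds for such problems can be obtained by replacing the state equation with a few quadratic conservation laws. This idea is established in photonics (Chao et al. 2022) and has been tested numerically in structural optimization (Dalklint et al. 2024). Our upper bound is of this kind. What requires proof is that it can be approached, and at what cost.

Much is known about attainability for homogeneous composites with void. Pairs of average stress and strain were studied by Milton et al. (2003) and Milton and Camar-Eddine (2018), and effective tensors by Milton et al. (2017). Bogdan (2026) reports a complete description of these tensors for one isotropic solid. Thin layers that carry a prescribed traction while permitting sliding appear in Sigmund (2000), Milton et al. (2017) and Chen (2026). Nonlocal responses were synthesized by Camar-Eddine and Seppecher (2003), in three dimensions with arbitrarily stiff phases, and by Guevara Vasquez et al. (2011) for spring networks. These works are the qualitative ancestors of our construction. They do not determine the performance available with a given number of holes.

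On the quantitative side, Kohn and Wirth (2014, 2016) proved scaling laws for compliance in terms of a perimeter weight. A bound on the number of holes gives compactness in planar elasticity (Chambolle 2003), and its effect on compliance has been examined numerically (Li et al. 2026). We are not aware of an earlier sharp rate in the number of holes for a non-self-adjoint elastic design problem.

We answer both questions for the sharp-interface version of the model of Adam et al. (2018). Air is treated as a true void, and the cavity is the only prescribed region. No limit is imposed on feature size or strength. For a fixed arrangement of the solids we prove that

$$\sup_{\text{etchings}}J=J^\sharp:=J_{\rm free}+\tfrac12\langle\sigma_0,\sigma_1\rangle+\tfrac12\|\sigma_0\|\,\|\sigma_1\| .$$

Here $J$ is the strain objective and $J_{\rm free}$ is its value for a stress-free cavity. The fields $\sigma_0$ and $\sigma_1$ are the state and adjoint stresses of the *unetched* device, and the inner product is that of the complementary energy. If the arrangement is smooth and satisfies a non-degeneracy condition, then the supremum $J_g$ over etchings with at most $g$ holes obeys

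$$c\,\frac{\log g}{g}\le J^\sharp-J_g\le C\,\frac{\log g}{g}.$$

The logarithm comes from hinges. A nearly optimal design must contain chains of almost touching holes, and passing a force through the necks between them has a logarithmic cost.

Section 2 describes the model. Section 3 contains an exact identity for the optimality gap. In Sect. 4 we construct nearly optimal designs and obtain the optimal value. Section 5 proves the law for the number of holes, and Sect. 6 treats a Ge–SiN–SiO₂ device explicitly.

## 2 Model

### 2.1 Forward problem

Let $\mathbb S$ be the space of symmetric $2\times2$ matrices, and write $e(u)=\frac12(\nabla u+\nabla u^\top)$. The following assumption holds throughout.

**(A1)** The device $\Omega\subset\mathbb R^2$ and the cavity $D$ are bounded, simply connected Lipschitz domains with $\overline D\subset\Omega$. Each solid $i\in\{1,\dots,N\}$ has a constant, symmetric, positive definite elasticity tensor $\mathbb C_i$ and a constant eigenstrain $\epsilon_i\in\mathbb S$.

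The design region $G:=\Omega\setminus\overline D$ is then connected. A *layout* is a measurable map $\chi:\Omega\to\{1,\dots,N\}$ with $\chi=1$ on $D$. It defines $\mathbb C:=\mathbb C_{\chi}$ and $\epsilon:=\epsilon_{\chi}$. An *etching* is an arbitrary open set $A\subset G$, and its connected components are the *holes*. A *design* is a pair $(\chi,A)$.

Since the solid part may be irregular, we work with stresses. Set

$$\mathcal S:=\{\tau\in L^2(\Omega,\mathbb S)\mid \operatorname{div}\tau=0\text{ in }\Omega\},\qquad \mathcal S_A:=\{\tau\in\mathcal S\mid\tau=0\text{ on }A\}.$$

The elements of $\mathcal S$ are exactly the fields $\operatorname{cof}\nabla^2\phi$ with an Airy function $\phi\in H^2(\Omega)$. The stress of a design is the unique $\sigma\in\mathcal S_A$ whose strain $E:=\mathbb C^{-1}\sigma+\epsilon$ satisfies

$$\int_{\Omega\setminus A}E:\tau\,dx=0\qquad\text{for all }\tau\in\mathcal S_A. \tag{1}$$

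This is the clamped problem with traction-free holes. Indeed, if $u\in H_0^1(\Omega,\mathbb R^2)$ solves $\operatorname{div}[1_{\Omega\setminus A}\mathbb C(e(u)-\epsilon)]=0$, then (1) holds with $E=e(u)$ on $\Omega\setminus A$.

In computations, $A$ is usually filled with a soft material, say with tensor $\delta\mathbb C_1$ and no eigenstrain. In the complementary energy principle this replaces the constraint $\tau|_A=0$ by a quadratic penalty of weight $1/\delta$. For a fixed design, the resulting stresses therefore converge to $\sigma$ in $L^2$ as $\delta\to0$.

### 2.2 Optimization problem

Fix $P\in\mathbb S\setminus\{0\}$ and define

$$J(\chi,A):=\int_DP:E\,dx,\qquad J^*:=\sup_{\chi,A}J(\chi,A).$$

For $P=I$ and for diagonal $P$, maximizing $J$ amounts to minimizing the functionals $J_3^0$ and $J_4^0$ of Adam et al. (2018). The regularized problem is

$$\inf_{\chi,A}\ -J(\chi,A)+\alpha\operatorname{Per}(\chi,A), \tag{2}$$

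where $\operatorname{Per}$ is the sum of the perimeters in $\Omega$ of all phases, air included. We write $J_g(\chi)$ for the supremum of $J(\chi,A)$ over etchings with at most $g$ holes.

Below, $c$ and $C$ denote positive constants that may change from line to line. They never depend on the etching, on $g$, or on the mesh size $\ell$.

## 3 The optimality gap

Fix a layout $\chi$ and set $\langle\tau,\tau'\rangle:=\int_\Omega\mathbb C^{-1}\tau:\tau'\,dx$, with norm $\|\cdot\|$. Let $u_0,p\in H_0^1(\Omega,\mathbb R^2)$ be the unique displacements for which

$$\sigma_0:=\mathbb C(e(u_0)-\epsilon),\qquad\sigma_1:=P1_D-\mathbb Ce(p)$$

are divergence free. For $\tau\in\mathcal S$ we then have

$$\langle\sigma_0,\tau\rangle=-\int_\Omega\epsilon:\tau\,dx,\qquad\langle\sigma_1,\tau\rangle=\int_DP:\mathbb C_1^{-1}\tau\,dx. \tag{3}$$

In particular, $\|\sigma_0\|$ and $\|\sigma_1\|$ are bounded independently of $\chi$. Testing with a constant $\tau$ shows that $\sigma_1\ne0$. Define

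$$t:=\frac{\|\sigma_0\|}{\|\sigma_1\|},\qquad\sigma^*:=\tfrac12(\sigma_0+t\sigma_1),\qquad E^*:=\mathbb C^{-1}\sigma^*+\epsilon,$$

$$J^\sharp(\chi):=|D|\,P:\epsilon_1+\tfrac12\langle\sigma_0,\sigma_1\rangle+\tfrac12\|\sigma_0\|\,\|\sigma_1\|.$$

By (3),

$$\int_\Omega\sigma^*:E^*dx=\tfrac14\big(t^2\|\sigma_1\|^2-\|\sigma_0\|^2\big)=0,\qquad\int_DP:E^*dx=J^\sharp(\chi). \tag{4}$$

With $\xi:=e(u_0-tp)$ we may write

$$E^*=\tfrac12\xi+M,\qquad M:=\tfrac12\big(\epsilon+t\,\mathbb C_1^{-1}P\,1_D\big). \tag{5}$$

Because of the term $M$, the field $E^*$ is in general not the strain of a clamped displacement. The holes must make up for this incompatibility.

To compare layouts, put

$$W_i:=\tfrac14\mathbb C_i(\xi-\epsilon_i):(\xi-\epsilon_i)\quad\text{on }G.$$

We call $\chi$ *dominant* if $t>0$ and $W_{\chi(x)}(x)\ge W_i(x)$ for all $i$ and almost every $x\in G$. We call it *strictly dominant* if, in addition, the difference is bounded below by a positive constant whenever $i\ne\chi(x)$. With only one solid, both conditions reduce to $t>0$.

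**Lemma 1** *Let $\sigma$ be the stress of a design $(\chi',A)$ with coefficients $\mathbb C',\epsilon'$. Set $\hat\sigma:=\frac12\mathbb C'(\xi-\epsilon')+\frac t2P1_D$, where $t$ and $\xi$ belong to the fixed layout $\chi$. Then*

$$t\big(J^\sharp(\chi)-J(\chi',A)\big)=\int_{\Omega\setminus A}\mathbb C'^{-1}(\sigma-\hat\sigma):(\sigma-\hat\sigma)\,dx+\int_AW_\chi\,dx+\int_{G\setminus A}(W_\chi-W_{\chi'})\,dx. \tag{6}$$

*In particular, for $\chi'=\chi$,*

$$t\big(J^\sharp(\chi)-J(\chi,A)\big)=\|\sigma-\sigma^*\|^2. \tag{7}$$

*Proof* We have $\int_\Omega\sigma:\xi\,dx=0$ because $\sigma\in\mathcal S$, and $\int_\Omega\sigma:(\mathbb C'^{-1}\sigma+\epsilon')\,dx=0$ by (1). Expanding the square gives

$$\int_{\Omega\setminus A}\mathbb C'^{-1}(\sigma-\hat\sigma):(\sigma-\hat\sigma)\,dx=\int_{\Omega\setminus A}\mathbb C'^{-1}\hat\sigma:\hat\sigma\,dx-t\big(J(\chi',A)-|D|P:\epsilon_1\big).$$

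Note that $\hat\sigma=\sigma^*$ wherever $\chi'=\chi$. By (4), the same computation applies to $\sigma^*$ with $\chi'=\chi$ and $A=\emptyset$. It yields $t(J^\sharp(\chi)-|D|P:\epsilon_1)=\|\sigma^*\|^2$. On $G$ we have $\mathbb C'^{-1}\hat\sigma:\hat\sigma=W_{\chi'}$ and $\mathbb C^{-1}\sigma^*:\sigma^*=W_\chi$. Subtraction gives (6), and (7) follows since $\sigma=0$ on $A$. □

To show that a design has stress close to $\sigma^*$, it suffices to exhibit one good stress and one good displacement. This is the argument of Prager and Synge (1947).

**Lemma 2** *Let $\sigma$ be the stress of $(\chi,A)$. For all $\tilde\sigma\in\mathcal S_A$ and $\tilde u\in H_0^1(\Omega,\mathbb R^2)$,*

$$\|\sigma-\sigma^*\|\le C\big(\|\tilde\sigma-\sigma^*\|_{L^2(\Omega)}+\|e(\tilde u)-E^*\|_{L^2(\Omega\setminus A)}\big),$$

*where $C$ depends only on the tensors $\mathbb C_i$.*

*Proof* The field $\tilde\sigma-\sigma\in\mathcal S_A$ is $L^2$-orthogonal to both $E$ and $e(\tilde u)$. Hence

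$$\|\tilde\sigma-\sigma\|^2=\int_{\Omega\setminus A}(\tilde\sigma-\sigma):\big(\mathbb C^{-1}(\tilde\sigma-\sigma^*)+E^*-e(\tilde u)\big)\,dx.$$

The Cauchy–Schwarz and triangle inequalities finish the proof. □

## 4 Attainability of the bound

### 4.1 A linkage in a thin channel

We show that a thin perforated channel can transmit a prescribed stress while its banks undergo a prescribed relative displacement. The one essential requirement is that the *total* work nearly vanishes.

The channel contains a triangulated truss whose bars are slightly kinked at their midpoints. A tree of additional bars couples the kinks and carries work from one part of the channel to another. As in Maxwell's theory of frames, bar forces are encoded by a piecewise affine Airy function.

**Lemma 3** *For every $\Lambda\ge1$ there exist $C,\ell_0>0$ with the following property. Let $0<\ell\le\ell_0$, and let $\Gamma\subset G$ be compact and connected with*

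$$\mathcal H^1(\Gamma)\le\Lambda,\qquad\operatorname{diam}\Gamma\ge1/\Lambda,\qquad\operatorname{dist}(\Gamma,\partial G)\ge10\ell.$$

*Let $\tau\in\mathcal S$, and let $U:\mathbb R^2\setminus\Gamma\to\mathbb R^2$ be locally Lipschitz and zero outside $\Omega$. Assume that*

$$|\tau|,\ |U|,\ |\nabla U|\le\Lambda,\qquad\Big|\int_{\Omega\setminus\Gamma}\tau:e(U)\,dx\Big|\le\Lambda\ell. \tag{8}$$

*Then there is an etching $A$ with at most $C/\ell$ Lipschitz holes, with disjoint closures and total perimeter at most $C$, together with $\tilde\sigma\in\mathcal S_A$ and $\tilde u\in H^1_0(\Omega,\mathbb R^2)$, such that*

$$\int_\Omega|\tilde\sigma-\tau|^2dx+\int_{\Omega\setminus A}|e(\tilde u)-e(U)|^2dx\le C\ell\log\frac1\ell .$$

*Proof* Write $\tau=\operatorname{cof}\nabla^2\phi$, let $\Gamma_r$ be the open $r$-neighborhood of $\Gamma$, and let $x^\perp$ be $x$ rotated by a right angle. Set

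$$T:=\ell^{-3},\qquad w:=\ell^4.$$

*Step 1: The channel.* Triangulate the plane by cutting all squares of the grid $\ell\mathbb Z^2$ along parallel diagonals. Let $Z$ be the union of the closed triangles that meet $\Gamma_{2\ell}$, so that $Z\subset\Gamma_{4\ell}$. Call an edge *interior* if it belongs to two triangles of $Z$, and a *bank edge* if it belongs to exactly one. Bank edges have distance at least $2\ell$ from $\Gamma$. The numbers of triangles and of interior edges both lie between $c/\ell$ and $C/\ell$.

The set $\Gamma_{2\ell}$ remains connected when the grid vertices are removed. Consequently, the interior edges form a connected graph if two of them are joined whenever they lie in a common triangle. Choose a spanning tree of this graph and call its connections *links*.

Orient each interior edge $j=[y_j,y_j']$ so that any two linked edges point either both towards or both away from their common vertex. This is possible because a tree has no cycles. Let $\bar x_j$ be the midpoint of $j$, and put $d_j:=y_j'-y_j$ and $\nu_j:=d_j^\perp/|d_j|$. Let $\Delta_j^+$ be the adjacent triangle into which $\nu_j$ points, and $\Delta_j^-$ the other one. For a link between $i$ and $j$ we have

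$$d_i-d_j=\pm2(\bar x_i-\bar x_j),\qquad(\bar x_i-\bar x_j)\cdot d_i^\perp=(\bar x_i-\bar x_j)\cdot d_j^\perp=:\omega_{ij},\qquad|\omega_{ij}|=\tfrac12\ell^2. \tag{9}$$

The triangle containing the link is the plus triangle for exactly one of $i$ and $j$.

*Step 2: Balance of work.* Put $U=0$ on $\Gamma$. Let $IU$ be the piecewise affine interpolant of $U$, and let $a_\Delta$ be the affine function that agrees with $\phi$ at the vertices of $\Delta\subset Z$. Define the elongation of an edge and the force in an interior edge by

$$\lambda_j:=\big(U(y_j')-U(y_j)\big)\cdot\frac{d_j}{|d_j|},\qquad F_j:=(\nabla a_{\Delta_j^+}-\nabla a_{\Delta_j^-})\cdot\nu_j .$$

Then $\lambda_j=O(1)$ and $F_j=O(\ell)$. On bank edges, oriented arbitrarily, $\lambda_j=O(\ell)$. We claim that

$$\sum_{j\text{ interior}}F_j\lambda_j=O(\ell). \tag{10}$$

Take a cutoff $\eta$ that vanishes on $\Gamma_{3\ell/2}$, equals one outside $\Gamma_{2\ell}$, and satisfies $|\nabla\eta|\le C/\ell$. A triangle on which $\eta\not\equiv0$ does not meet $\Gamma$. Thus $V:=IU+\eta(U-IU)$ belongs to $H_0^1(\Omega,\mathbb R^2)$, equals $U$ outside $Z$, and satisfies $|\nabla(V-IU)|\le C$. Since $\int_\Omega\tau:e(V)\,dx=0$ and $|Z|\le C\ell$, assumption (8) gives

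$$\int_Z\tau:e(IU)\,dx=O(\ell).$$

The tangential derivative of $\phi-a_\Delta$ has zero integral on each edge of $\Delta$. With $n$ the outer normal, the divergence theorem therefore yields

$$\int_\Delta\tau\,dx=\sum_{j\subset\partial\Delta}\frac{d_j\otimes d_j}{|d_j|^2}\int_j\partial_n(\phi-a_\Delta)\,d\mathcal H^1 .$$

Multiply by the constant matrix $e(IU)|_\Delta$ and sum over $\Delta\subset Z$. An interior edge contributes exactly $F_j\lambda_j$, and a bank edge contributes $O(\ell^2)$. This proves (10).

*Step 3: The holes.* Move the midpoint of each interior edge to

$$m_j:=\bar x_j-\frac{\lambda_j}{4T}\nu_j .$$

The *nodes* are the points $m_j$ and the grid vertices in $Z$. The *bars* are the segments $[y_j,m_j]$ and $[m_j,y_j']$, together with one segment $[m_i,m_j]$ for each link.

Before the midpoints are moved, the links cut each triangle into at most three convex polygons. The move is of size $O(\ell^3)$ and turns these polygons into *faces* that tile $Z$. Up to scaling, the faces are small perturbations of finitely many shapes. Their sides have length comparable to $\ell$, and sides with a common node enclose an angle of at least $40^\circ$.

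Around every bar and every bank edge, draw the closed rhombus that has this segment as a diagonal and an angle of $2^\circ$ at its ends. For small $\ell$, distinct rhombi meet only at nodes. For each face $K$, let $H_K$ be the interior of $K$ with all rhombi and all closed discs of radius $w$ about the nodes removed. Each $H_K$ is a Lipschitz domain of perimeter $O(\ell)$, and their closures are disjoint. We set $A:=\bigcup_KH_K$.

*Step 4: The displacement.* Give each grid vertex $y$ the displacement $v(y):=U(y)$, and put

$$v(m_j):=\bar U_j+(T+\beta_j)d_j^\perp,\qquad\bar U_j:=\tfrac12\big(U(y_j)+U(y_j')\big).$$

To choose the numbers $\beta_j$, consider a link and write $m_i-m_j=\bar x_i-\bar x_j+r_{ij}$, where $r_{ij}=O(1/T)$. By (9),

$$(m_i-m_j)\cdot\big(v(m_i)-v(m_j)\big)=\omega_{ij}(\beta_i-\beta_j)+R_{ij}+r_{ij}\cdot(\beta_id_i^\perp-\beta_jd_j^\perp),$$

where

$$R_{ij}:=(m_i-m_j)\cdot(\bar U_i-\bar U_j)+T\,r_{ij}\cdot(d_i-d_j)^\perp=O(\ell)$$

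does not depend on $\beta$. Starting from $\beta=0$ at one edge, solve $\beta_i-\beta_j=-R_{ij}/\omega_{ij}$ along the tree. There are at most $C/\ell$ increments of size $O(1/\ell)$, so $|\beta_j|\le C\ell^{-2}$. The remaining term is then $O(\ell^2)$.

For the two halves of the edge $j$, the corresponding products are

$$\Big(\tfrac12d_j\mp\frac{\lambda_j}{4T}\nu_j\Big)\cdot\Big(\tfrac12\big(U(y_j')-U(y_j)\big)\pm(T+\beta_j)d_j^\perp\Big)=-\frac{\lambda_j|d_j|\beta_j}{4T}+O(1/T)=O(\ell^2).$$

Every bar $[y,z]$ thus satisfies

$$|(z-y)\cdot(v(z)-v(y))|\le C\ell^2,\qquad|v(z)-v(y)|\le CT\ell.$$

On its rhombus, let $\hat u$ be the map of the form $x\mapsto b_0+b_1x+b_2x^\perp$, with $b_0\in\mathbb R^2$ and $b_1,b_2\in\mathbb R$, that agrees with $v$ at $y$ and $z$. Then $|e(\hat u)|\le C$ and $|\nabla\hat u|\le CT$. Outside $Z$ and on the rhombi of the bank edges, put $\hat u:=U$. These definitions agree at the nodes.

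Let $\zeta$ be a Lipschitz function with $\zeta=0$ on $[0,1]$ and $\zeta=1$ on $[2,\infty)$. On the solid part of the disc of radius $2w$ about a node $y$, set

$$\tilde u:=v(y)+\zeta(|x-y|/w)\,(\hat u-v(y)),$$

which is understood to equal $v(y)$ on the whole disc of radius $w$. On the rest of $\mathbb R^2\setminus A$ set $\tilde u:=\hat u$. This function is Lipschitz, and we extend it into the holes as a Lipschitz function. Its gradient is $O(T)$ on the solid part of the small discs. Hence

$$\int_{\Omega\setminus A}|e(\tilde u)-e(U)|^2dx\le C|Z|+C\ell^{-1}T^2w^2\le C\ell.$$

*Step 5: The stress.* We assign to each face an affine function in such a way that these functions almost agree at the nodes. The interpolants $a_\Delta$ agree at the grid vertices, whereas

$$a_{\Delta_j^+}(m_j)-a_{\Delta_j^-}(m_j)=-q_j,\qquad q_j:=\frac{F_j\lambda_j}{4T}=O(\ell/T).$$

By (10), the mean $\bar q$ of the numbers $q_j$ is much smaller: $\bar q=O(\ell^2/T)=O(\ell w)$.

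For a link $k$ in a triangle $\Delta$, let $b$ be the barycentric coordinate of the common vertex of its two edges. Set $h_k:=\min\{b,1-b\}$ on $\Delta$. This function equals $\frac12$ at the midpoints of the two linked edges. It vanishes at all three vertices and on the third edge. Choose numbers $\gamma_k$ such that, for every interior edge $j$,

$$\sum_{k\ni j,\ k\text{ in }\Delta_j^+}\gamma_k-\sum_{k\ni j,\ k\text{ in }\Delta_j^-}\gamma_k=2(q_j-\bar q). \tag{11}$$

By the last sentence of Step 1, the matrix of (11) is the incidence matrix of an oriented tree. The right-hand sides sum to zero, so a solution exists, and $|\gamma_k|\le2\sum_j|q_j-\bar q|\le C/T$.

The function $a_\Delta+\sum_{k\text{ in }\Delta}\gamma_kh_k$ is affine on each unperturbed polygon in $\Delta$. Denote this affine function by $a_K$, where $K$ is the corresponding face. Evaluating an affine piece of $\gamma_kh_k$ at $m_j$ instead of $\bar x_j$ changes its value by $O(T^{-2}\ell^{-1})=O(\ell w)$. By (11), the values at $m_j$ from the two sides of $j$ therefore differ by $-\bar q+O(\ell w)$.

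Regard $\mathbb R^2\setminus Z$ as one more face, with $a_K:=\phi$ on $\Omega$. Whenever two faces $K,K'$ share a node $y$, we have shown that

$$|a_K(y)-a_{K'}(y)|\le C\ell w,\qquad|\nabla(a_K-a_{K'})|\le C\ell\quad\text{on }B_{3\ell}(y). \tag{12}$$

Let $\rho(x):=w+\min\{\ell,\operatorname{dist}(x,\text{nodes})\}$, and fix a small constant $c_0$. Since $\rho$ is positive and 1-Lipschitz, there is a smooth partition of unity $\{\zeta_\iota\}$ with bounded overlap such that $\operatorname{supp}\zeta_\iota\subset B_{c_0\rho(x_\iota)}(x_\iota)$ and $|\nabla^k\zeta_\iota|\le C\rho^{-k}$ for $k\le2$; see Hörmander (1990, Sect. 1.4). Let $K(\iota)$ be a face containing $x_\iota$, and set

$$\tilde\phi:=\sum_\iota\zeta_\iota\,a_{K(\iota)},\qquad\tilde\sigma:=\operatorname{cof}\nabla^2\tilde\phi .$$

A point $x\in H_K$ lies outside all rhombi and discs, so $\operatorname{dist}(x,\partial K)\ge c\rho(x)$. If $c_0$ is small, then $\tilde\phi=a_K$ on $H_K$, and thus $\tilde\sigma\in\mathcal S_A$. Moreover, $\tilde\phi=\phi$ outside $\Gamma_{5\ell}$.

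For small $c_0$, any two distinct faces contributing to $\tilde\phi(x)$ share a node $y$ with $|x-y|\le\min\{C\rho(x),2\ell\}$. By (12), their functions differ at $x$ by at most $C\ell\rho(x)$. It follows that $|\nabla^2\tilde\phi|\le C(1+\ell/\rho)$. As there are at most $C/\ell$ nodes,

$$\int_\Omega|\tilde\sigma-\tau|^2dx\le C\ell^{-1}\ell^2\log\frac{\ell}{w}\le C\ell\log\frac1\ell .\qquad\square$$

### 4.2 The optimal value

**Theorem 1** *Assume (A1). For every layout $\chi$,*

$$\sup_AJ(\chi,A)=J^\sharp(\chi),$$

*and the supremum may be restricted to etchings with finitely many Lipschitz holes. Hence $J^*=\sup_\chi J^\sharp(\chi)$. If $\chi$ is dominant, then $J^*=J^\sharp(\chi)$.*

*Proof* If $t=0$, then (1) and (3) give $\sigma=0$ and $J=J^\sharp(\chi)$ for every etching. Let $t>0$. The inequality $J\le J^\sharp(\chi)$ follows from (7). For a dominant layout it extends to all designs by (6). It remains to make $\|\sigma-\sigma^*\|$ arbitrarily small.

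By (5), $E^*$ agrees on $D$ with the strain of a function in $H_0^1(\Omega,\mathbb R^2)$. It can therefore be approximated in $L^2(\Omega)$ by the strains $e(U)$, taken away from the jumps, of fields

$$U=v+\sum_{j=1}^n1_{Q_j}M_jx,$$

where $v\in C_c^\infty(\Omega,\mathbb R^2)$, $M_j\in\mathbb S$, and the $Q_j\subset G$ are closed squares. By smoothing its Airy function, we approximate $\sigma^*$ by bounded fields $\tau\in\mathcal S$. By (4), the work $\int\tau:e(U)\,dx$ tends to zero along these approximations.

We can make the work exactly zero. If $\sigma^*=0$, take $\tau=0$. Otherwise $\sigma^*$ does not vanish identically on $G$. Indeed, $\mathbb C_1^{-1}\sigma^*=E^*-\epsilon_1$ is on $D$ the strain of an $H_0^1$ function, so $\sigma^*|_G=0$ would imply $\|\sigma^*\|^2=0$. Hence $\int_Q\sigma^*:M_0\,dx\ne0$ for some closed square $Q\subset G$ and some $M_0\in\mathbb S$. Adding a small multiple of $1_QM_0x$ to $U$ cancels the work.

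Join the boundaries of the squares by polygonal arcs in $G$ to obtain a connected set $\Gamma$. Apply Lemma 3 to these fixed data with $\ell\to0$, and conclude with Lemma 2. □

The same value governs the model with soft air.

**Corollary 1** *Assume (A1). Let $m(\alpha,\delta)$ be the value of (2) when $A$ is filled with a material of tensor $\delta\mathbb C_1$ and zero eigenstrain. Then $m(\alpha,\delta)\to-J^*$ as $(\alpha,\delta)\to(0,0)$.*

*Proof* Test the state equation of such a design with its own stress $\sigma$. For small $\delta$, this gives

$$\|\sigma-\tfrac12\sigma_0\|^2-\tfrac14\|\sigma_0\|^2=\int_A\big((\mathbb C^{-1}-\delta^{-1}\mathbb C_1^{-1})\sigma+\epsilon\big):\sigma\,dx\le C\delta.$$

The objective $|D|P:\epsilon_1+\langle\sigma_1,\sigma\rangle$ is thus at most $J^*+C\sqrt\delta$, uniformly over all designs.

Conversely, choose by Theorem 1 a nearly optimal design with finitely many Lipschitz holes. For fixed $A$, the solution of (1) depends continuously on $\chi$ with respect to convergence in measure. We may therefore assume that the design has finite perimeter. Keep it fixed, let $(\alpha,\delta)\to(0,0)$, and use the convergence noted in Sect. 2.1. □

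## 5 The number of holes

For the quantitative result we need two further assumptions on the fixed layout $\chi$.

**(A2)** The boundaries of $\Omega$ and $D$ are of class $C^\infty$. The layout is locally constant in $G$ away from finitely many disjoint, smooth, simple closed curves contained in $G$.

By elliptic regularity for transmission problems (McLean 2000, Chap. 4), $u_0$ and $p$ are then smooth up to the boundary in each of the resulting subdomains. In particular, they are Lipschitz, and $\sigma^*$, $E^*$ and $\xi$ are bounded.

**(A3)** There is a point $x_0\in\partial\Omega$, with unit tangent $s$, such that $\det\sigma^*(x_0)\ne0$ and $\epsilon(x_0)s\cdot s\ne0$.

This assumption implies $t>0$.

*Remark 1* Assumption (A3) holds for small cavities in the following setting. Let $P=I$, let $\mathbb C_1$ be isotropic, and let $G$ be filled with one solid $i$ for which $\mathbb C_i\epsilon_i$ is invertible. Let $D$ vary in a fixed compact subset of a smooth $\Omega$.

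Both $u_0$ and $p$ solve the system with constant tensor $\mathbb C_i$ and a source that is the divergence of a field supported in $\overline D$. By the energy estimate, this field has $L^1$ norm $O(|D|)$. Hence $\nabla u_0$ and $\nabla p$ are $O(|D|)$ on $\partial\Omega$. Testing (3) with the stress whose Airy function is the Newtonian potential of $1_D$ gives $\|\sigma_1\|\ge c|D|^{1/2}$. Therefore $\sigma^*=-\frac12\mathbb C_i\epsilon_i+O(|D|^{1/2})$ on $\partial\Omega$. Since every direction is tangent to $\partial\Omega$ somewhere, (A3) holds once $|D|$ is small.

### 5.1 The cost of a chain of holes

The gradient of the Airy function is constant on each hole. By (A3), the gradient of the optimal Airy function is bi-Lipschitz near $x_0$. The next lemma measures the conflict between these properties. Its proof uses the growing discs of Sandier (1998) and Jerrard (1999).

**Lemma 4** *Let $S$ be a disc of radius $20h$. Let $\Phi^*:S\to\mathbb R^2$ be bi-Lipschitz, let $f\in H^1(S,\mathbb R^2)$, and suppose that $\Phi:=\Phi^*+f$ is locally constant on an open set $A\subset S$. Let $\gamma$ be a path in the concentric disc of radius $8h$ whose endpoints are $3h$ apart. Suppose that $\gamma\setminus A$ is covered by $k$ discs of radius $w$.*

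*If $k=0$, then $\int_S|\nabla f|^2dx\ge ch^2$. If $k\ge1$ and $\Theta:=\log\frac{h}{8k^{3/2}w}\ge C$, then*

$$\int_S|\nabla f|^2dx\ge ch^2\min\{1,\Theta/k\}.$$

*The constants depend only on the bi-Lipschitz constant of $\Phi^*$.*

*Proof* Suppose first that $k\ge1$, and discard any disc that does not meet $\gamma$. Two intersecting closed discs lie in a disc whose radius is the sum of their radii. Merge the given discs in this way until they are disjoint. Then dilate all discs about their centers at unit exponential rate, merging again whenever two of them touch.

This gives families $\mathcal B(s)$, $0\le s\le\Theta$, of at most $k$ disjoint closed discs. Their unions increase with $s$, and their radii sum to at most $e^skw$. Let $X$ be the union of $\mathcal B(\Theta)$. Its radii sum to at most $h/(8\sqrt k)$, so $X\subset S$ and $|X|\le h^2/k$. Polar coordinates on the annuli swept out by the discs give

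$$\int_0^\Theta\sum_{B\in\mathcal B(s)}r(B)\int_{\partial B}|\nabla\Phi|^2d\mathcal H^1\,ds\le\int_X|\nabla\Phi|^2dx. \tag{13}$$

If $k=0$, put $X=\emptyset$.

Choose coordinates in which the endpoints of $\gamma$ have abscissae $0$ and $3h$. Let $S'$ be the axis-parallel square of side $20h$ concentric with $S$, and let $\bar f$ be the mean of $f$ on $S'$. The one-dimensional Sobolev inequality and the Poincaré inequality give

$$\int_0^{3h}\sup_{x_2:\,(x_1,x_2)\in S'}|f-\bar f|^2\,dx_1\le Ch\int_S|\nabla f|^2dx.$$

We may assume that $\int_S|\nabla f|^2dx\le\eta h^2$ for a small constant $\eta$, since otherwise we are done. The projection of $X$ onto the first axis has length at most $h/4$. We can therefore select vertical lines with abscissae in $(0,h)$ and $(2h,3h)$ that avoid $X$ and on which $|f-\bar f|\le C\sqrt\eta\,h$ within $S'$. They meet $\gamma$ at points $y_1,y_2\in A$. For small $\eta$,

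$$|\Phi(y_1)-\Phi(y_2)|\ge|\Phi^*(y_1)-\Phi^*(y_2)|-C\sqrt\eta\,h\ge ch.$$

If $k=0$, this is impossible, because $\Phi$ is constant along $\gamma$.

Let $k\ge1$ and $s>0$. Follow $\gamma$ from $y_1$ to $y_2$. On first reaching a disc of $\mathcal B(s)$, move along its boundary to the point where this part of $\gamma$ leaves the disc for the last time. Each circle is used at most once, and $\Phi$ is constant on the portions in between. For almost every $s$,

$$c^2h^2\le\Big(\sum_{B\in\mathcal B(s)}\int_{\partial B}|\nabla\Phi|\,d\mathcal H^1\Big)^2\le2\pi k\sum_{B\in\mathcal B(s)}r(B)\int_{\partial B}|\nabla\Phi|^2d\mathcal H^1.$$

Integrating and using (13), we obtain

$$\frac{ch^2\Theta}{k}\le2\int_S|\nabla f|^2dx+\frac{Ch^2}{k}.$$

The last term is absorbed when $\Theta$ is large. □

### 5.2 A lower bound for all designs

**Lemma 5** *Assume (A1)–(A3). Let $\sigma$ and $E$ be the stress and strain of any design $(\chi',A)$ with at most $g$ holes, where $g\ge2$. Then*

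$$\mathcal R:=\int_\Omega|\sigma-\sigma^*|^2dx+\int_{\Omega\setminus A}|E-E^*|^2dx\ge c\,\frac{\log g}{g},$$

*with $c$ independent of the design. If any two holes are at least $g^{-13/12}$ apart, then $\mathcal R\ge cg^{-11/12}$.*

*Proof* The class of designs increases with $g$. The first bound for one large $g$ thus gives $\mathcal R\ge c$ for all smaller $g$, and it suffices to treat large $g$.

Let $\phi$ and $\phi^*$ be Airy functions of $\sigma$ and $\sigma^*$, normalized so that $\nabla(\phi-\phi^*)$ has mean zero. Extend this gradient to $f\in H^1(\mathbb R^2,\mathbb R^2)$ with

$$\int_{\mathbb R^2}|\nabla f|^2dx\le C\mathcal R. \tag{14}$$

By (A2) and (A3), there is a disc $B$ about $x_0$, disjoint from $\overline D$ and from the material interfaces, such that $\nabla\phi^*|_{B\cap\Omega}$ extends to a bi-Lipschitz map $\Phi^*$ on $B$. The map $\Phi^*+f$ is locally constant on $A\cap B$. Let $B'$ be the concentric disc of half the radius, and set

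$$h:=g^{-11/12},\qquad w:=g^{-13/12}.$$

The components of $\{x\mid\operatorname{dist}(x,A)<w/2\}$ will be called *clusters*. There are at most $g$ of them. A cluster is *large* if its diameter exceeds $10h$, and *small* otherwise. A closed square $Q$ of the grid $h\mathbb Z^2$ is *marked* if it contains a point $x_Q\in B'$ of a large cluster. Let $n$ be the number of marked squares. We distinguish two cases by means of a small constant $c_1$, which is fixed in the first case.

*Case 1: $nh\le c_1$.* We show that the holes cannot accommodate the incompatibility of $E^*$. Put

$$L(\psi):=\int_\Omega\operatorname{cof}\nabla^2\psi:E^*dx.$$

If $\psi\in H^2(\Omega)$ is affine on each hole, then (1) implies

$$|L(\psi)|\le\|\nabla^2\psi\|_{L^2(\Omega)}\sqrt{\mathcal R}. \tag{15}$$

For $\varrho\in C_c^\infty(B')$ vanishing on $\partial\Omega$, formula (5) and the divergence theorem give

$$L(\varrho)=\tfrac12\int_{\partial\Omega}(\epsilon s\cdot s)\,\partial_\nu\varrho\,d\mathcal H^1,$$

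where $\nu$ is the outer normal. By (A3), we can fix $\varrho$ with $L(\varrho)\ne0$.

Let $\Psi$ be a multiple of the pyramid $(1-|x|_\infty/r)_+$ with integral one. Its Hessian is a finite measure supported on the union $\Sigma$ of the sides and diagonals of a square. Fix $r$ so small that $\operatorname{supp}\Psi+\operatorname{supp}\varrho\subset B'$ and that $\psi_0:=\Psi*\varrho$ satisfies $L(\psi_0)\ne0$. These choices do not depend on the design.

Let $X$ be the set of $z\in\operatorname{supp}\varrho$ for which $z+\Sigma$ meets a large cluster. It is covered by the sets $Q-\Sigma$ with $Q$ marked, so $|X|\le Cnh$. The function $\psi_1:=\Psi*(\varrho1_{\mathbb R^2\setminus X})$ has zero Hessian on every large cluster, and

$$\|\nabla^2\psi_1\|_{L^\infty}\le C,\qquad\|\nabla^2(\psi_1-\psi_0)\|_{L^1}\le Cc_1.$$

Since $E^*$ is bounded, we can fix $c_1$ such that $|L(\psi_1)|\ge\frac12|L(\psi_0)|$.

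For each small cluster $Y$, choose $\zeta_Y\in C_c^\infty(Y)$ with $\zeta_Y=1$ on $A\cap Y$ and $|\nabla^k\zeta_Y|\le Cw^{-k}$ for $k\le2$. Let $a_Y$ be the affine Taylor polynomial of $\psi_1$ at a point of $Y$. Then

$$\psi:=\psi_1-\sum_{Y\text{ small}}\zeta_Y(\psi_1-a_Y)$$

is affine on every hole. The clusters are disjoint, so

$$\|\nabla^2(\psi-\psi_1)\|_{L^2}^2\le Cg\,h^2(h/w)^4=Cg^{-1/6}.$$

For large $g$, inequality (15) gives $\mathcal R\ge c$. This implies both assertions.

*Case 2: $nh>c_1$.* For a marked square $Q$, let $k_Q$ be the number of holes of diameter at most $10h$ that meet $B_{4h}(x_Q)$. Each such hole is counted a bounded number of times, so $\sum_Qk_Q\le Cg$. At least half of the marked squares therefore satisfy

$$k_Q\le Cg/n\le Cg^{1/12}. \tag{16}$$

For each marked square we find a path as in Lemma 4, with $S=B_{20h}(x_Q)\subset B$ and $k\le k_Q$. If a hole of diameter larger than $10h$ meets $B_{4h}(x_Q)$, take a path inside that hole, so that $k=0$.

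Otherwise, start at a point of $A$ within distance $w/2$ of $x_Q$. Since the cluster is large, this point can be joined to a point more than $3h$ away by a path that runs through distinct holes and passes from one to the next along segments shorter than $w$. Stop the path when its distance from the starting point first equals $3h$. It stays in $B_{4h}(x_Q)$ and uses at most $k_Q$ segments.

If (16) holds and $k\ge1$, then $\Theta\ge\frac1{24}\log g-C$. Whether or not $k=0$, Lemma 4 gives for these squares

$$\int_{B_{20h}(x_Q)}|\nabla f|^2dx\ge ch^2g^{-1/12}\log g.$$

The discs have bounded overlap. Summing and using (14), we obtain

$$\mathcal R\ge cnh^2g^{-1/12}\log g\ge c\,\frac{\log g}{g}.$$

Finally, if any two holes are at least $w$ apart, then $k=0$ for every marked square. Lemma 4 then gives $\mathcal R\ge cnh^2\ge ch$. □

### 5.3 The sharp law

**Theorem 2** *Assume (A1)–(A3). There are constants $0<c\le C$ such that*

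$$c\,\frac{\log g}{g}\le J^\sharp(\chi)-J_g(\chi)\le C\,\frac{\log g}{g}\qquad\text{for all }g\ge2. \tag{17}$$

*The upper bound is achieved by designs whose perimeter is bounded independently of $g$. If $\chi$ is strictly dominant, then the same two-sided estimate holds for $J^*-\sup_{\chi'}J_g(\chi')$.*

*Proof* For $\chi'=\chi$ we have $E-E^*=\mathbb C^{-1}(\sigma-\sigma^*)$, so the lower bound follows from (7) and Lemma 5.

For the upper bound, modify the piecewise constant field $M$ of (5). Let $M^\ell$ be zero within distance $10\ell$ of $\mathbb R^2\setminus\Omega$, equal to the constant $M|_D$ within distance $10\ell$ of $D$, and equal to $M$ elsewhere. Extend $u_0$ and $p$ by zero, and set

$$U(x):=\tfrac12(u_0-tp)(x)+M^\ell(x)\,x.$$

This field jumps only on the material interfaces in $G$ and on two curves parallel to $\partial\Omega$ and $\partial D$. For small $\ell$, these curves can be joined by arcs of bounded total length that stay at distance at least $10\ell$ from $\partial G$. Let $\Gamma$ be the resulting connected set.

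The bounded fields $e(U)$ and $E^*$ differ on a set of area $O(\ell)$. By (4), the hypotheses of Lemma 3 hold with $\tau=\sigma^*$ and with $\Lambda$ independent of $\ell$. Lemmas 2 and 3 and identity (7) give a design with at most $C/\ell$ holes, bounded perimeter, and gap at most $C\ell\log(1/\ell)$. For large $g$, take $\ell=C/g$. For the remaining $g$, take $A=\emptyset$ and enlarge the constant.

Now let $\chi$ be strictly dominant, so that $J^*=J^\sharp(\chi)$. For any design $(\chi',A)$, all three terms in (6) are non-negative. The last one controls the area of $\{\chi'\ne\chi\}\setminus A$. On this set,

$$|\sigma-\sigma^*|^2+|E-E^*|^2\le C(1+|\sigma-\hat\sigma|^2).$$

On the rest of the solid we have $\hat\sigma=\sigma^*$, and on $A$ we have $|\sigma-\sigma^*|^2\le CW_\chi$. Hence $\mathcal R\le C(J^*-J(\chi',A))$, and Lemma 5 applies again. □

*Remark 2* Under the assumptions of Theorem 2, no etching of $\chi$ with finitely many holes attains $J^\sharp(\chi)$. By the last assertion of Lemma 5, etchings that achieve the rate (17) must, for large $g$, have two holes closer than $g^{-13/12}$. The narrow hinges familiar from computed compliant mechanisms (Poulsen 2002) are thus necessary here for the optimal rate.

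The next result is a counterpart, for sharp interfaces and true voids, of the growth of the genus observed by Adam et al. (2018, Sect. 5.4).

**Corollary 2** *Assume (A1)–(A3) and let $\chi$ be strictly dominant. For small $\alpha>0$, every design whose value in (2) is within $\alpha$ of the infimum has at least $c\,\alpha^{-1}\log\alpha^{-1}$ holes.*

*Proof* The designs of Theorem 2 have bounded perimeter, so the infimum is at most $-J^*+C\alpha$. A design as in the statement thus satisfies $J^*-J\le C\alpha$. If it has at most $g$ holes, with $g\ge2$, then Theorem 2 gives $g\ge c\alpha^{-1}\log g$. This implies first $g\ge c/\alpha$, and then the claim. □

## 6 A Ge–SiN–SiO₂ device

### 6.1 Concentric discs

Let $D$ and $\Omega$ be concentric discs of radii $r_0<R$, and put $\theta:=|D|/|\Omega|$ and $P=I$. Suppose that the solids are isotropic, with shear moduli $\mu_i$, planar bulk moduli $\kappa_i=\lambda_i+\mu_i$, and eigenstrains $\epsilon_i=z_iI$. Let $\chi$ fill $G$ with solid 2.

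By symmetry, $\sigma_0$, $\sigma_1$ and $\sigma^*$ are Lamé fields. Such a field $\tau$ equals $aI$ in $D$ and has radial and hoop stresses $b\pm(a-b)r_0^2/r^2$ in $G$. The stress $\sigma^*$ is the unique maximizer of $\langle\sigma_1,\tau\rangle=|D|a/\kappa_1$ on the ball $\|\tau\|^2\le\langle\sigma_0,\tau\rangle$. For Lamé fields, this constraint reads

$$\theta\Big(\frac{a^2}{\kappa_1}+2z_1a\Big)+(1-\theta)\Big(\frac{b^2}{\kappa_2}+2z_2b+\frac{\theta(a-b)^2}{\mu_2}\Big)\le0.$$

The left-hand side is minimal in $b$ when

$$z:=\frac b{\kappa_2}+z_2=\frac{\theta(a-b)}{\mu_2}=\frac{\theta(a+\kappa_2z_2)}{\mu_2+\theta\kappa_2}. \tag{18}$$

Therefore

$$J^\sharp(\chi)=|D|\Big(\frac a{\kappa_1}+2z_1\Big), \tag{19}$$

where $a$ is the larger root of

$$\theta\Big(\frac{a^2}{\kappa_1}+2z_1a\Big)+\frac{\theta(1-\theta)(a+\kappa_2z_2)^2}{\mu_2+\theta\kappa_2}=(1-\theta)\kappa_2z_2^2. \tag{20}$$

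If the two solids coincide and are under tension ($z_1=z_2<0$), we are in the setting of a bridge etched from a single prestressed film. By Theorem 1 and (20), the supremum of the factor by which etching can amplify the mean hydrostatic stress in the cavity is then

$$\frac12\left(1+\sqrt{\frac{\kappa+\mu/\theta}{\kappa+\mu}}\right).$$

### 6.2 Global optimality

The data of Adam et al. (2018, Eq. (3) and Sect. 5.3) correspond to the following values.

| $i$ | Solid | $\kappa_i$ | $\mu_i$ | $z_i$ |
|---|---|---|---|---|
| 1 | Ge | 71.528 | 27.249 | $2.5\cdot10^{-3}$ |
| 2 | SiN | 168.182 | 57.813 | $1.25/\kappa_2\approx7.43\cdot10^{-3}$ |
| 3 | SiO₂ | 36.869 | 20.798 | $0$ |

**Theorem 3** *For these data, $P=I$, and concentric discs with $0<\theta\le\frac14$, the layout that surrounds the cavity with SiN is strictly dominant and satisfies (A2) and (A3). Consequently, the supremum $J^*$ over all arrangements of Ge, SiN, SiO₂ and air in $G$ is given by (19) and (20). The best designs with at most $g$ holes miss it by an amount of exact order $(\log g)/g$, and Corollary 2 applies.*

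*Proof* Assumption (A2) is clear. Since $a^2/\kappa_1+2z_1a\ge-\kappa_1z_1^2$, equations (18) and (20) imply

$$\Big(\kappa_2+\frac{\mu_2}\theta\Big)z^2\le\kappa_2z_2^2+\frac\theta{1-\theta}\kappa_1z_1^2.$$

For $\theta\le\frac14$, the bracket is at least $399$ and the right-hand side is at most $9.45\cdot10^{-3}$. Thus

$$|z|<4.9\cdot10^{-3}<\tfrac12(z_1+z_2).$$

The eigenvalues of $\sigma^*$ on $\partial\Omega$ are $(\kappa_2\pm\mu_2)z-1.25$. Both are negative, and $z_2\ne0$, so (A3) holds.

In $G$, the field $\xi=2\mathbb C_2^{-1}\sigma^*+\epsilon_2$ has eigenvalues $z\pm zR^2/r^2$. Hence

$$W_i=\kappa_i(z-z_i)^2+\mu_iz^2R^4/r^4.$$

We have $|z-z_1|<|z-z_2|$, $\kappa_1<\kappa_2$ and $\mu_1<\mu_2$, so $W_2-W_1$ is bounded below by a positive constant. Since $\mu_2-\mu_3>\kappa_3$ and $r\le R$, we also have $W_2-W_3\ge\kappa_2(z-z_2)^2>0$. The layout is strictly dominant, and the remaining claims follow from Theorems 1 and 2. □

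For $\theta=0.1$, the optimal mean dilatation $J^*/|D|$ is about $1.95\%$. As $\theta\to0$,

$$\frac{J^*}{|D|}\sim z_2\sqrt{\frac{\kappa_2\mu_2}{\kappa_1(\kappa_1+\mu_2)}}\;\theta^{-1/2}\approx7.6\cdot10^{-3}\,\theta^{-1/2}.$$

The optimality of a complete SiN surround agrees qualitatively with the design computed by Adam et al. (2018), although their geometry and manufacturing constraints are different.

## 7 Conclusions

In the planar linear model with true voids, the strain obtainable by etching a given layout is limited only by equilibrium and by one global balance of work. The optimal value follows from the state and adjoint of the unetched device. It is globally optimal whenever the layout is dominant. For smooth non-degenerate layouts, restricting the design to $g$ holes costs an amount of exact order $(\log g)/g$.

The upper bound on the strain and the lower bound on the gap remain valid under additional manufacturing restrictions, so they can be used to assess computed designs. The construction, however, uses very thin necks and large rotations. For a given $g$, it describes a physical device only if the eigenstrains are small enough. The corresponding limits with a bound on the stress, with geometric nonlinearity, or in three dimensions are not determined here.
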